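# Cauchy Laws for the Importance-Weighted Estimates of EXP3 in Stochastic Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Seldin et al. [2012b] argued that the importance-weighted rewards of EXP3 are well behaved in stochastic environments. We ask whether the same weights can be used to estimate anything else, such as the loss, the centered reward, or a second outcome logged during the game. When the best arms are tied, we show that the reward and its scalar multiples are the only well-behaved outcomes. The estimate of every other outcome has a Cauchy tail, whose constant and range we determine exactly. With many nearly tied arms, as in the instances behind the minimax lower bound, the whole limit law is Cauchy. As a consequence, doubly robust estimation reduces the variance under ties, but increases the mean absolute error by an unbounded factor.

## 1. Introduction

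The EXP3 algorithm of Auer et al. [2002] divides each observed reward by the probability of the arm that produced it. The resulting estimates are unbiased. Their variance is governed by the sum of the inverse probabilities. If one uses only the exploration rate, which is of order $t^{-1/2}$, the bound on this sum is of order $t^{3/2}$ and allows deviations of order $t^{3/4}$.

Seldin et al. [2012b] observed that stochastic environments are more favorable. A good arm keeps a high estimate, so it keeps a large probability, and this keeps its variance small. Their Lemma 2 expresses this feedback for a learning rate that is reduced according to the desired confidence. Its variance bound concerns only the weights, which suggests that the weights should serve equally well for any outcome. This matters in practice, because bandit logs are routinely used to evaluate quantities that the algorithm did not optimize.

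We ask: *for the original algorithm, is good behavior a property of the weights, or only of the statistic that is fed back into them?*

The answer is already visible with $K$ fair coins, where heads pay 1. Fix a coin and compute its importance-weighted numbers of heads and of tails after $t$ rounds. Both have mean $t/2$, and their variances are equal. Let $K\to\infty$ with $t\gg K\ln^3K$, and measure errors in units of $\frac12\sqrt{Kt\ln K}$. Then the error for heads converges to the constant $1$, whereas the error for tails converges to a standard Cauchy variable.

It is known that importance weighting of adaptively collected data can give non-normal, heavy-tailed estimates [Hadad et al., 2021], and that the allocation of EXP3 need not stabilize [Halder et al., 2026]. To our knowledge, no limit law or tail asymptotics of the kind above were known for EXP3, and the special role of the reward had not been noticed.

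### 1.1. Summary of the Main Contributions

Theorem 1 gives the Cauchy limit for many nearly tied arms. It also gives the limit law of the sum of inverse probabilities.

Theorem 2 shows that, in a fixed environment with several best arms, the policy of EXP3 converges in distribution. For Bernoulli rewards the limit has an explicit density.

Theorem 3 gives exact tail asymptotics in these environments. They hold for all deviations between $\sqrt t$ and $t^{3/4}$, and neither end of this range can be extended. Corollary 4 applies them to doubly robust estimation.

Both Cauchy laws rest on Lemma 5, which relates the characteristic function of a second outcome to the moment generating function of the reward.

## 2. Problem Setting and Definitions

There are $K\ge2$ arms. Playing arm $b$ produces an independent draw of a pair $(R,Y)\in[0,1]\times[-1,1]$ from a distribution that depends on $b$. We write $\mathbb E_b$ for the corresponding expectation. The algorithm uses the reward $R$ and ignores the outcome $Y$, which may be a function of $R$. Define

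$$R(b)\equiv\mathbb E_b[R],\quad Y(b)\equiv\mathbb E_b[Y],\quad m(b)\equiv\mathbb E_b[R^2],\quad R^*\equiv\max_bR(b),\quad \Delta(b)\equiv R^*-R(b).$$

At round $t$ the arm $A_t$ is drawn from $\tilde\rho_t$, and $(R_t,Y_t)$ is observed. We write $\mathbb E_{t-1}$ for expectation given the first $t-1$ rounds. Let

$$R_t^b\equiv\frac{R_t\,\mathbb I_{\{A_t=b\}}}{\tilde\rho_t(b)},\qquad \hat R_t(b)\equiv\sum_{s\le t}R_s^b,$$

and define $\hat Y_t(b)$ in the same way.

We fix an arm $a$ with $m\equiv m(a)>0$ and study

$$M_t\equiv\hat R_t(a)-tR(a),\qquad N_t\equiv\hat Y_t(a)-tY(a),\qquad V_t\equiv\sum_{s\le t}\frac1{\tilde\rho_s(a)}.$$

The processes $M_t$ and $N_t$ are martingales with mean zero. Put

$$\theta\equiv\frac{\mathbb E_a[RY]}{m},\qquad \kappa\equiv\sqrt{\frac{\mathbb E_a[(Y-\theta R)^2]}{m}}.$$

If $\kappa=0$, then $Y=\theta R$ on arm $a$ and $N_t=\theta M_t$. We assume from now on that $\kappa>0$.

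The residual $U\equiv(Y-\theta R)/\kappa$ satisfies $\mathbb E_a[RU]=0$ and $\mathbb E_a[U^2]=m$. Let $W_t$ be defined like $N_t$, with $U$ in place of $Y$. Then

$$N_t=\theta M_t+\kappa W_t.\tag{1}$$

We write $H$ for entropy, $\Rightarrow$ for convergence in distribution, and $x\ll y$ for $x/y\to0$. The constant $C$ may change from line to line.

## 3. Algorithm

We study EXP3 with a time-varying learning rate, as in Algorithm 1 of Seldin et al. [2012b]:

$$\rho_t(b)\equiv\frac{e^{\varepsilon_{t-1}\hat R_{t-1}(b)}}{\sum_{b'}e^{\varepsilon_{t-1}\hat R_{t-1}(b')}},\qquad \tilde\rho_t(b)\equiv(1-K\varepsilon_t)\rho_t(b)+\varepsilon_t.$$

Here $\varepsilon_t\equiv\min\{\bar\varepsilon,c/\sqrt t\}$ and $\varepsilon_0\equiv\varepsilon_1$, where $c>0$ and $0<\bar\varepsilon\le1/K$.

The *standard tuning* is $\bar\varepsilon=1/K$ and $c=\sqrt{(\ln K)/K}$. Only Theorem 1 requires it. The other results hold for every $c$, so they also cover the confidence-dependent variant EXP3C.

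## 4. Analysis

We begin with many arms.

**Theorem 1** *Run EXP3 with the standard tuning in a sequence of environments with $K\to\infty$. Let $t=t_K\gg K\ln^3K$ and $\Lambda\equiv\sqrt{Kt\ln K}$. Suppose that $m$ and $\kappa$ are bounded away from zero, and that*

$$\max_b\Delta(b)\ll\sqrt{\frac{K\ln K}{t}},\qquad \max_b|m(b)-m|\to0.$$

*Then*

$$\frac{M_t}{m\Lambda}\to1\ \text{ in probability},\qquad \frac{N_t-\theta m\Lambda}{\kappa m\Lambda}\Rightarrow\mathrm{Cauchy}(0,1),\qquad \frac{V_t}{m\Lambda^2}\Rightarrow\frac1{\mathcal N^2},$$

*where $\mathcal N$ is standard normal.*

The assumptions allow a unique best arm. In particular, they cover Bernoulli arms of mean $1/2$ with one arm raised by $\Theta(\sqrt{K/t})$, the family used in the minimax lower bound of Auer et al. [2002]. The coin example is the case $Y=1-R$, where $m=1/2$, $\theta=0$ and $\kappa=1$.

Next we fix the environment and let $t\to\infty$. If $a$ is the unique best arm, then (13) below gives $\mathbb E[V_t]=O(t)$, and all outcomes are well behaved. We therefore assume:

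**(T)** The set $\mathcal A^*$ of best arms has $n\ge2$ elements, $R^*>0$, and $a\in\mathcal A^*$.

**Theorem 2** *Under (T), $\rho_t$ converges in distribution to a law $\nu$ on the open probability simplex over $\mathcal A^*$. The constant*

$$\gamma\equiv\mathbb E_{p\sim\nu}\Big[c\sum_{b\in\mathcal A^*}m(b)(1-p_b)+\frac{H(p)+\ln p_a}{c}\Big]\tag{2}$$

*is finite and strictly positive. If $m(b)=m$ for all best arms, as is automatic for Bernoulli rewards, then*

$$\nu(dp)=\frac{e^{\beta H(p)}}{Z_n}\,dp,\qquad \gamma=cm\,\frac{Z_{n-1}}{Z_n},\qquad \beta\equiv\frac1{c^2m}.\tag{3}$$

*Here $Z_k\equiv\int e^{\beta H(p)}dp_1\cdots dp_{k-1}$ is taken over probability vectors of length $k$, and $Z_1\equiv1$.*

**Theorem 3** *Under (T), for every sequence $x=x_t$ with $\sqrt t\ll x\ll t^{3/4}$,*

$$\mathbb P\{N_t>x\}\sim\mathbb P\{N_t<-x\}\sim\frac{\kappa\gamma}{\pi}\frac{\sqrt t}{x},\qquad \mathbb P\{mV_t>x^2\}\sim\gamma\sqrt{\frac2\pi}\,\frac{\sqrt t}{x},\tag{4}$$

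*whereas $\mathbb P\{|M_t|>x\}=o(\sqrt t/x)$. Furthermore,*

$$\mathbb E|N_t|\sim\frac{\kappa\gamma}{2\pi}\sqrt t\,\ln t,\qquad \mathbb E|M_t|=O(\sqrt t),\qquad \mathbb E[V_t]=\Theta(t^{5/4}).\tag{5}$$

*Every weak limit point of $M_t/\sqrt t$ has mean $\gamma$.*

Thus the reward estimate, although exactly unbiased, is optimistic in the limit. The amount of optimism equals the Cauchy scale of the residual.

The second moments are

$$\mathbb E[M_t^2]=m\,\mathbb E[V_t]-tR(a)^2,\qquad \mathbb E[N_t^2]=\mathbb E_a[Y^2]\,\mathbb E[V_t]-tY(a)^2.\tag{6}$$

Both have order $t^{5/4}$, so the variance does not reveal the difference between the two estimates. By Chebyshev's inequality, (4) fails for $x\gg t^{3/4}$. It fails trivially for $x\ll\sqrt t$.

The difference reverses the usual comparison between estimates of the reward itself.

**Corollary 4** *Assume (T), and let the reward of arm $a$ have variance $\sigma^2>0$. Let $\hat\mu_s$ be determined by the first $s-1$ rounds and satisfy $\mathbb E[(\hat\mu_s-R^*)^2]=O(s^{-1/2})$, as $\hat R_{s-1}(a)/s$ does. Define the doubly robust estimate*

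$$\hat R_t^{DR}\equiv\sum_{s\le t}\Big(\hat\mu_s+\frac{(R_s-\hat\mu_s)\,\mathbb I_{\{A_s=a\}}}{\tilde\rho_s(a)}\Big).$$

*Its variance is asymptotically $\sigma^2/m<1$ times that of $\hat R_t(a)$. However,*

$$\mathbb E|\hat R_t^{DR}-tR^*|\sim\frac{R^*\sigma\gamma}{2\pi m}\sqrt t\,\ln t,\qquad\text{while}\qquad\mathbb E|\hat R_t(a)-tR^*|=O(\sqrt t).$$

The following lemma is the source of both Cauchy laws. Let $g_t(\lambda)\equiv\mathbb E[e^{\lambda M_t}]$. By Jensen's inequality, it is nondecreasing in $t$.

**Lemma 5** *Let $0<\lambda\le\varepsilon_t$ and $g=g_t(\lambda)$. Then*

$$\lambda^2\sum_{s\le t}\mathbb E\Big[\frac{e^{\lambda M_{s-1}}}{\tilde\rho_s(a)}\Big]\le\frac3m(g-1)+\lambda^2tg.\tag{7}$$

*If $\Xi_t$ is either $e^{i\lambda W_t}$ or $e^{-\lambda^2mV_t/2}$, then*

$$\big|\mathbb E[e^{\lambda M_t}\,\Xi_t]-1\big|\le C\Big(\frac\lambda{\varepsilon_t}(g-1)+\lambda^2tg\Big),\tag{8}$$

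*where $C$ depends only on lower bounds for $m$ and $\kappa$.*

### 4.1. Proofs

Theorems 1 and 2 are proved in the supplementary material. Their proofs use Lemmas 5 and 6 and displays (9)–(13), but not Lemma 7.

**Proof of Lemma 5** Fix $s\le t$. Put $p=\tilde\rho_s(a)\ge\varepsilon_t$ and $\xi=M_s-M_{s-1}$. We have $e^z\ge1+z+z^2/3$ for $z\ge-1$, and $\mathbb E_{s-1}[\xi^2]=m/p-R(a)^2\ge m(1/p-1)$. Hence

$$g_s(\lambda)-g_{s-1}(\lambda)\ge\frac{m\lambda^2}3\,\mathbb E\big[e^{\lambda M_{s-1}}(1/p-1)\big].$$

Summation gives (7).

Now let $\zeta=\xi+i(W_s-W_{s-1})$. By construction, $\mathbb E_a[(R+iU)^2]=0$. The term of order $1/p$ therefore cancels from the second moment:

$$\mathbb E_{s-1}[\zeta]=0,\qquad \mathbb E_{s-1}[\zeta^2]=-\big(\mathbb E_a[R+iU]\big)^2,\qquad \mathbb E_{s-1}|\zeta|^3\le C/p^2.$$

Since $|\lambda\zeta|\le C$, Taylor's formula gives

$$\mathbb E_{s-1}[e^{\lambda\zeta}]=1+O(\lambda^2+\lambda^3/p^2).$$

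The same estimate holds for $\mathbb E_{s-1}[e^{\lambda\xi}]\,e^{-\lambda^2m/(2p)}$, because the terms $\pm\lambda^2m/(2p)$ cancel. In both cases $|\Xi_{s-1}|\le1$. So round $s$ changes $\mathbb E[e^{\lambda M}\Xi]$ by at most

$$C\,\mathbb E\Big[e^{\lambda M_{s-1}}\Big(\lambda^2+\frac\lambda{\varepsilon_t}\cdot\frac{\lambda^2}p\Big)\Big].$$

Summing and applying (7) gives (8). ■

The algorithm enters through its usual potential. Define

$$\Phi_t\equiv\frac1{\varepsilon_t}\ln\sum_be^{\varepsilon_t\hat R_t(b)}-tR^*,\qquad G_t\equiv-\ln\rho_{t+1}(a)\ge0.$$

Then

$$M_t=\Phi_t+t\Delta(a)-G_t/\varepsilon_t.\tag{9}$$

The derivative of $z\ln\sum_be^{\hat R_t(b)/z}$ in $z$ is the entropy of the distribution $\rho_{t,z}\propto e^{\hat R_t/z}$. Consequently,

$$\Phi_t-\Phi_{t-1}=D_t-R^*+I_t,\tag{10}$$

where

$$D_t\equiv\frac1{\varepsilon_{t-1}}\ln\sum_b\rho_t(b)e^{\varepsilon_{t-1}R_t^b},\qquad I_t\equiv\int_{1/\varepsilon_{t-1}}^{1/\varepsilon_t}H(\rho_{t,z})\,dz.$$

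In this integral, $\rho_{t,z}\propto\rho_{t+1}^{\,r}$ for some $1\le r\le\varepsilon_{t-1}/\varepsilon_t\le\sqrt2$.

**Lemma 6** *Let $B_t\equiv(\ln K)/\varepsilon_t+K\sum_{s=0}^{t-1}\varepsilon_s$ and $\bar B_t\equiv B_t+t\Delta(a)$. For $0\le\lambda\le\varepsilon_t$,*

$$\mathbb E[e^{\lambda\Phi_t}]\le e^{\lambda B_t},\qquad g_t(\lambda)\le e^{\lambda\bar B_t},\qquad \mathbb E|\Phi_t|\le CB_t,\qquad \mathbb E|M_t|\le C\bar B_t.$$

*If $K\varepsilon_t\le1/2$, then $0\le D_t\le C$ and*

$$\mathbb E_{t-1}[D_t]=\sum_b\rho_t(b)R(b)+\frac{\varepsilon_{t-1}}2\sum_b\frac{\rho_t(b)}{\tilde\rho_t(b)}\Big[m(b)(1-\rho_t(b))+O\Big(\frac{\varepsilon_t}{\tilde\rho_t(b)}\Big)\Big].\tag{11}$$

*All constants are absolute.*

**Proof of Lemma 6** Concavity of $z\mapsto z/((1-K\varepsilon_s)z+\varepsilon_s)$ gives $\sum_b\rho_s(b)/\tilde\rho_s(b)\le K$. Also $\varepsilon_{s-1}R_s^b\le\sqrt2$, and $e^z\le1+z+z^2$ for $z\le\sqrt2$. Therefore

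$$\mathbb E_{s-1}[e^{\varepsilon_{s-1}D_s}]\le1+\varepsilon_{s-1}R^*+K\varepsilon_{s-1}^2.$$

By Jensen's inequality, $\mathbb E_{s-1}[e^{\lambda(D_s-R^*)}]\le e^{\lambda K\varepsilon_{s-1}}$ for $0\le\lambda\le\varepsilon_{s-1}$. By (10), $\Phi_t\le(\ln K)/\varepsilon_t+\sum_{s\le t}(D_s-R^*)$. This proves the first bound, and (9) gives the second.

Taking $\lambda=1/(2B_t)\le\varepsilon_t$ shows that $\mathbb E[\Phi_t^+]\le CB_t$. Applying (9) to a best arm shows that $\mathbb E[\Phi_t]\ge0$. Hence $\mathbb E|\Phi_t|\le CB_t$. The bound for $M_t$ follows in the same way.

If $A_t=b$, then $\varepsilon_{t-1}D_t=\ln(1+\rho(e^z-1))$, with $\rho=\rho_t(b)$ and $z=\varepsilon_{t-1}R_t^b\in[0,\sqrt2]$. This expression equals

$$\rho z+\tfrac12\rho(1-\rho)z^2+O(\rho z^3).$$

Taking expectations gives (11). The bound on $D_t$ follows from $\rho_t\le2\tilde\rho_t$. ■

We record two further estimates. First, apply (7) with $\lambda=1/y$, and use Lemma 6 and $t\le B_t^2$. This gives

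$$\sum_{s\le t}\mathbb E\Big[\frac{\mathbb I_{\{M_{s-1}\ge-y\}}}{\tilde\rho_s(a)}\Big]\le\frac{C\,y\bar B_t}{m}\qquad\text{for }y\ge2\bar B_t.\tag{12}$$

Second, let $a^*$ be a best arm and take $\lambda=\varepsilon_t\Delta(b)/4$. Then $\rho_{t+1}(b)\le e^{\lambda(\hat R_t(b)-\hat R_t(a^*))}$. Each round multiplies the expectation of this exponential by at most $1-\lambda\Delta(b)+2\lambda^2/\varepsilon_t$. Thus

$$\mathbb E[\rho_{t+1}(b)]\le e^{-t\varepsilon_t\Delta(b)^2/8}.\tag{13}$$

The next lemma shows that the optimism of $M_t$ is not compensated at any scale below $t^{3/4}$.

**Lemma 7** *Assume (T), and let $t^{-3/4}\ll\lambda=\lambda_t\ll t^{-1/2}$. Put $\eta\equiv\lambda\sqrt t$ and $Q_t\equiv(e^{\lambda M_t}-1)/\eta$. Then the sequence $Q_t$ is uniformly integrable, and $\mathbb E[Q_t]\to\gamma$.*

**Proof of Lemma 7** Write $\gamma=\phi-\bar G/c$, where $\bar G\equiv\mathbb E_\nu[-\ln p_a]$.

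*The potential.* Theorem 2, (11), (13) and bounded convergence give

$$\mathbb E[D_s]-R^*=\frac{c}{2\sqrt s}\Big(\mathbb E_\nu\sum_{b\in\mathcal A^*}m(b)(1-p_b)+o(1)\Big),\qquad \mathbb E[I_s]=\frac{\mathbb E_\nu[H]+o(1)}{2c\sqrt s}.$$

By (10), $\mathbb E[\Phi_s]/\sqrt s\to\phi$.

Lemma 6 gives $\mathbb E[e^{\varepsilon_s\Phi_s}]\le C$. In the other direction, (10) and Jensen's inequality give

$$\Phi_s\ge\sum_{r\le s}\Big(\sum_b\rho_r(b)R_r^b-R^*\Big).$$

The right side is a martingale with bounded increments, minus $\sum_{r\le s}\sum_b\rho_r(b)\Delta(b)$. The latter sum is bounded in $L^2$ by (13). So $\Phi_s/\sqrt s$ is bounded in $L^2$. By (9), we also have $\mathbb E[G_s]=\varepsilon_s\mathbb E[\Phi_s]\le C$.

*Decomposition.* For $t/2\le s\le t$, keeping the same $\lambda$ and $\eta$, define

$$Q_{t,s}\equiv\frac{e^{\lambda M_s}-1}\eta,\qquad F_{t,s}\equiv\frac{1-e^{-\lambda G_s/\varepsilon_s}}\eta.$$

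For large $t$ we have $0\le F_{t,s}\le\min\{G_s/c,\,1/\eta\}$. Moreover, $F_{t,s}-\sqrt{s/t}\,G_s/c\to0$ in probability, uniformly in $s$. By (9),

$$Q_{t,s}+F_{t,s}=\frac{e^{\lambda\Phi_s}-1}\eta\,e^{-\lambda G_s/\varepsilon_s}.$$

The right side is bounded in $L^2$ and differs from $\Phi_s/\sqrt t$ by $o_P(1)$. Thus, uniformly in $s$,

$$\mathbb E[Q_{t,s}]+\mathbb E[F_{t,s}]=\phi\sqrt{s/t}+o(1).\tag{14}$$

By Theorem 2 and Fatou's lemma, $\liminf\mathbb E[F_{t,t}]\ge\bar G/c$. Hence $\limsup\mathbb E[Q_t]\le\gamma$.

*A random time.* Fix $h\in(0,1/2)$. Let $\tau$ be uniform on the integers in $[(1-h)t,t)$, independently of the game. We claim that $F_{t,\tau}$ is uniformly integrable. Constants below may depend on $h$.

For large $v$, consider the event

$$E_v\equiv\{v\le G_\tau<2v,\ \ \Phi_\tau\ge-G_\tau\sqrt t\}.$$

On it, $M_\tau\ge-Cv\sqrt t$ and $\tilde\rho_{\tau+1}(a)\le e^{-v}+Ct^{-1/2}$. Therefore (12) yields

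$$\mathbb P(E_v)\le Cv\,(e^{-v}+t^{-1/2}).$$

Sum over $v=v_0,2v_0,4v_0,\dots$ up to $t^{1/4}$. Treat separately the events $G_\tau>t^{1/4}$ and $\Phi_\tau<-G_\tau\sqrt t$. We obtain

$$\mathbb E[F_{t,\tau};\,G_\tau\ge v_0]\le C\sum_vv^2e^{-v}+\frac{C}{\eta t^{1/4}}+\frac{\mathbb P\{G_\tau>t^{1/4}\}}\eta+\frac{\mathbb E[\Phi_\tau^2]}{c\,v_0t}.$$

The two middle terms tend to zero, because $\eta t^{1/4}\to\infty$ and $\mathbb E[G_\tau]\le C$. The other two are uniformly small for large $v_0$. This proves the claim.

*Conclusion.* Let $\bar u\equiv h^{-1}\int_{1-h}^1\sqrt u\,du$. The claim and Theorem 2 give $\mathbb E[F_{t,\tau}]\to\bar u\bar G/c$. By (14), $\mathbb E[Q_{t,\tau}]\to\bar u\gamma$. Since $g_s(\lambda)$ is nondecreasing in $s$, we have $\mathbb E[Q_t]\ge\mathbb E[Q_{t,\tau}]$. Letting $h\to0$ proves that $\mathbb E[Q_t]\to\gamma$.

Now (14) shows that the means of the nonnegative variables $F_{t,t}$ converge to the mean of their weak limit. So $F_{t,t}$ is uniformly integrable, and hence so is $Q_t$. ■

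We use the following standard result [Sato, 1999, Theorem 8.7]. If infinitely divisible laws converge weakly, then their Lévy measures converge to that of the limit, when tested against bounded continuous functions that vanish near zero.

**Proof of Theorem 3** For any $0<\lambda\le\varepsilon_t$, define $\eta$ and $Q_t$ as in Lemma 7. Lemma 6 gives $\mathbb E|M_t|=O(\sqrt t)$ and $g_t(\lambda)-1\le C\eta$. Hence

$$\eta\,\mathbb E|Q_t|\le g_t(\lambda)-1+2\lambda\,\mathbb E|M_t|\le C\eta.$$

Substituting $e^{\lambda M_t}=1+\eta Q_t$ in (8), we get

$$1-\mathbb E[\Xi_t]=\eta\,\mathbb E[Q_t\Xi_t]+O(\eta^2)=O(\eta).\tag{15}$$

*Tails.* Take $\lambda=u/x$ for fixed $u>0$. By (15) and $|\Xi_t|\le1$, we have $\Xi_t\to1$ in probability. Lemma 7 then gives $\mathbb E[Q_t\Xi_t]\to\gamma$. Therefore

$$\frac x{\sqrt t}\,\mathbb E\big[1-e^{iuW_t/x}\big]\to\gamma|u|,\qquad \frac x{\sqrt t}\,\mathbb E\big[1-e^{-u^2mV_t/(2x^2)}\big]\to\gamma|u|,$$

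where negative $u$ is covered by conjugation.

Consider the compound Poisson laws whose jump intensity is $x/\sqrt t$ times the law of $W_t/x$. By the first limit, they converge to the Cauchy law with Lévy measure $\gamma\,dy/(\pi y^2)$. By the second limit, the corresponding laws for $mV_t/x^2$ converge to the positive stable law with Lévy measure $\gamma(2\pi)^{-1/2}y^{-3/2}dy$. Evaluating the Lévy measures on half-lines gives

$$\mathbb P\{\pm W_t>x\}\sim\frac\gamma\pi\frac{\sqrt t}x,\tag{16}$$

as well as the statement about $V_t$ in (4).

With $\lambda=1/x$, the event $|M_t|>x$ implies $|Q_t|\ge(1-e^{-1})/\eta$. By uniform integrability, its probability is $o(\eta)=o(\sqrt t/x)$. This bound and (16) hold for every constant multiple of $x$. So (1) gives the tails of $N_t$.

Finally, $Q_t-M_t/\sqrt t\to0$ in probability. By Lemma 7, every weak limit point of $M_t/\sqrt t$ has mean $\gamma$.

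*Moments.* By (12) and Markov's inequality,

$$\mathbb E[V_t]\le Cy\sqrt t+\frac1{\varepsilon_t}\sum_{s\le t}\mathbb P\{M_{s-1}<-y\}\le Cy\sqrt t+\frac{Ct^2}y.$$

Taking $y=t^{3/4}$ gives $\mathbb E[V_t]=O(t^{5/4})$. Suppose that $\mathbb E[V_t]=o(t^{5/4})$ along a subsequence. Then we could choose an admissible $x$ with $x\sqrt t\gg\mathbb E[V_t]$ along it, and Markov's inequality would contradict (4).

By (15), $|1-\mathbb E[e^{i\lambda W_t}]|\le C\lambda\sqrt t$ for $\lambda\le\varepsilon_t$. For larger $\lambda$ this bound is trivial. Hence, for all $x>0$,

$$\mathbb P\{|W_t|>x\}\le x\int_0^{2/x}\big(1-\mathbb E[\cos\lambda W_t]\big)\,d\lambda\le\frac{C\sqrt t}x.\tag{17}$$

We now integrate the tail of $|W_t|$ over three ranges.

- Since (16) holds along every admissible sequence, it is uniform on $[\sqrt t\ln t,\ t^{3/4}/\ln t]$. This interval contributes $(1+o(1))\frac{2\gamma}\pi\sqrt t\cdot\frac14\ln t$.
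- By (17), the rest of $[0,t^{3/4}]$ contributes $O(\sqrt t\ln\ln t)$.
- Since $\mathbb E[W_t^2]\le m\,\mathbb E[V_t]$, the range $x>t^{3/4}$ contributes $O(\sqrt t)$.

Together with (1), this proves (5). ■

**Proof of Corollary 4** Take $Y=R-R^*$, so that $\kappa=R^*\sigma/m$. Then

$$\hat R_t^{DR}-tR^*=N_t+\sum_{s\le t}(\hat\mu_s-R^*)\Big(1-\frac{\mathbb I_{\{A_s=a\}}}{\tilde\rho_s(a)}\Big).$$

The last sum is a martingale with second moment at most $\sum_{s\le t}Cs^{-1/2}/\varepsilon_s=O(t)$. The claims follow from (5) and (6). ■

### 4.2. Comparison with Other Results

Lemma 2 of Seldin et al. [2012b] bounds $V_t$ by $e^2Kt$ with high probability for EXP3C. We compare with it at a fixed time and do not use it in our proofs. (Its deviation bounds cannot hold for all $t$ simultaneously when rewards are noisy, by the law of the iterated logarithm.) Theorem 1 shows that the bound on $V_t$ does not extend to the standard tuning, where it fails with probability tending to one. Theorem 3 shows that a smaller learning-rate constant changes $\gamma$, but never removes the Cauchy tail. Bounding the weights by the exploration rate, as in Seldin et al. [2012a], gives $V_t=O(t^{3/2})$. Under ties, the exact order of the expectation is $t^{5/4}$.

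The closest statistical work is that of Hadad et al. [2021]. They describe heavy tails of importance-weighted estimates, illustrate non-normality in a two-stage experiment, and restore normality by reweighting the rounds. Halder et al. [2026] show that $O(\sqrt t)$ regret is incompatible with stabilization of the average sampling probabilities. Theorems 1–3 identify what happens instead for EXP3.

Han [2026] describes Thompson sampling with tied arms through the invariant law of a diffusion. Riou and Honda [2026] obtain a Markov limit in logarithmic time for two-armed Tsallis-INF with a positive gap. Theorem 2 is a result of the same kind. Such a limit alone does not give Theorem 3, which concerns deviations that grow polynomially on the diffusion scale.

Several of our tools are classical. The potential argument goes back to Auer et al. [2002]. The process $M_t+iW_t$ is an approximate conformal martingale, and the Cauchy limit is analogous to the winding law of Spitzer [1958]. For continuous local martingales, the relation between a defect in the mean and the tail of the quadratic variation is due to Novikov [1996] and Elworthy et al. [1997]. The density in (3) is an instance of Wright's stationary formula for Wright–Fisher diffusions; see Ethier and Kurtz [1986, Chapter 10] for these processes.

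## 5. Discussion

We showed that, near ties, the good behavior of importance weighting in EXP3 belongs to the reward and not to the weights. When the probability of a best arm becomes small, all of its estimates fluctuate rapidly. The episode ends when the reward estimate returns to the level of its competitors. The other estimates keep the error that they have accumulated.

For few arms the effect is confined to the tail. For two fair coins with the standard tuning, (3) gives $\gamma\approx0.01$. For many arms it determines the whole distribution, although our error terms vanish only logarithmically in $K$. We have not treated the loss-based version of EXP3 without forced exploration, whose weights are unbounded.

# Supplementary Material

## Appendix A. Proof of Theorem 1

By passing to subsequences, we may assume that $m$ converges. Put $L\equiv\ln K$ and fix $\delta\in(0,1/2)$. For large $K$, uniformly over $\delta t\le s\le t$ and over arms $b$,

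$$K\varepsilon_s^2=\frac Ls,\qquad \frac L{\varepsilon_s}=\Lambda\sqrt{\frac st},\qquad K\varepsilon_s\to0,\qquad \Delta(b)=o(K\varepsilon_s).$$

Also $B_s\le4\Lambda\sqrt{s/t}$, and $\bar B_t=\Theta(\Lambda)$ for every arm.

**Step 1: arms are rarely near the exploration floor.** Apply (12) to arm $b$ with $y=z\bar B_t$ and $z\ge2$. Together with Lemma 6 and Markov's inequality, it gives

$$\frac1t\sum_{s\le t}\mathbb P\{\tilde\rho_s(b)\le1/v\}\le C\Big(\frac{zKL}v+\frac1z\Big).$$

Since $KL\varepsilon_t=\sqrt{KL^3/t}\to0$, we can choose $v$ with $KL\ll v\ll1/\varepsilon_t$ and $v\le KL^2$. Taking $z=\sqrt{v/(KL)}$, we obtain

$$\max_b\frac1t\sum_{s\le t}\mathbb P\{\tilde\rho_s(b)\le1/v\}\to0.\tag{18}$$

Let $\alpha_s\equiv K^{-1}\sum_b\varepsilon_s/\tilde\rho_s(b)\in[0,1]$. By (18), $t^{-1}\sum_{\delta t\le s\le t}\mathbb E[\alpha_s]\to0$. We have $\sum_b\rho_s(b)/\tilde\rho_s(b)=K(1-\alpha_s)/(1-K\varepsilon_s)$, so (11) becomes

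$$\mathbb E_{s-1}[D_s]=R^*+\frac{K\varepsilon_s}2\big(m+O(\alpha_s)+o(1)\big).\tag{19}$$

**Step 2: no arm has a large probability.** Fix $q\ge2$. Constants in this step may depend on $q$. Define

$$J_s\equiv\frac1q\ln\Big(\frac1K\sum_b(K\rho_{s+1}(b))^q\Big)\in[0,L].$$

Up to an additive constant, $J_s$ equals $\psi(q\varepsilon_s)/q-\psi(\varepsilon_s)$, where $\psi(\varepsilon)=\ln\sum_be^{\varepsilon\hat R_s(b)}$. Since $\psi$ is convex, reducing the learning rate cannot increase this quantity. Hence $0\le J_s\le J_{s-1}+\zeta_s$, where

$$\zeta_s\equiv\frac1q\ln\sum_bw(b)e^{q\varepsilon_{s-1}R_s^b}-\varepsilon_{s-1}D_s,\qquad w(b)\equiv\frac{\rho_s(b)^q}{\sum_{b'}\rho_s(b')^q}.$$

Hölder's inequality gives

$$\sum_b\frac{w(b)}{\tilde\rho_s(b)}\le\frac{2\sum_b\rho_s(b)^{q-1}}{\sum_b\rho_s(b)^q}\le2Ke^{-J_{s-1}}.$$

The first term of $\zeta_s$ lies between $0$ and $\sum_bw(b)\big(\varepsilon_{s-1}R_s^b+C(\varepsilon_{s-1}R_s^b)^2\big)$. Combining this with (19), we get

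$$\mathbb E_{s-1}[\zeta_s]\le\frac Ls\Big(Ce^{-J_{s-1}}-\frac m2+C\alpha_s+o(1)\Big),\qquad \mathbb E_{s-1}[\zeta_s^2]\le\frac{CL}s.$$

Put $j_s\equiv\mathbb E[J_s^2]/L^2$. Since $Je^{-J}\le1$ and $J/L\ge J^2/L^2$,

$$j_s\le\Big(1-\frac ms\Big)j_{s-1}+\frac{C\,\mathbb E[\alpha_s]+o(1)}s.$$

Iterating from $\lceil\delta t\rceil$ gives $j_s\le(\delta t/s)^m+o(1)$. As $\delta$ is arbitrary, $\mathbb E[J_s]=o(L)$ uniformly on every interval $[\delta't,t]$ with $\delta'>0$.

Now $0\le\max_b\ln(K\rho_{s+1}(b))\le J_s+L/q$, and $q$ is arbitrary. Thus, uniformly on the same intervals,

$$\mathbb E\big[\max_b\ln(K\rho_{s+1}(b))\big]=o(L).\tag{20}$$

**Step 3: the potential concentrates.** For $r\ge1$, the distribution proportional to $\rho^r$ has largest probability at most $(K\max_b\rho(b))^r/K$. Its entropy is therefore at least $L-r\max_b\ln(K\rho(b))$. By (20),

$$\sum_{\delta t<k\le s}I_k=\Lambda\big(\sqrt{s/t}-\sqrt\delta\big)+o(\Lambda)\quad\text{in }L^1.$$

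The variables $D_k$ are bounded, so their martingale part is $O(\sqrt t)=o(\Lambda)$ in $L^2$. By (19),

$$\sum_{\delta t<k\le s}(D_k-R^*)=m\Lambda\big(\sqrt{s/t}-\sqrt\delta\big)+o(\Lambda)\quad\text{in }L^1.$$

Lemma 6 gives $\mathbb E|\Phi_{\lfloor\delta t\rfloor}|\le C\sqrt\delta\,\Lambda$ with an absolute constant. Using (10) and letting $\delta\to0$, we obtain

$$\max_{t/2\le s\le t}\mathbb E\big|\Phi_s/\Lambda-(1+m)\sqrt{s/t}\,\big|\to0.\tag{21}$$

**Step 4: the reward estimate concentrates.** By (20), $G_t\ge L-o_P(L)$. So (9) and (21) give $M_t/\Lambda\le m+o_P(1)$.

Fix $h\in(0,1/2)$ and let $\tau$ be an independent uniform integer in $[(1-h)t,t)$. By (18), with probability tending to one,

$$\rho_{\tau+1}(a)\ge\tilde\rho_{\tau+1}(a)-\varepsilon_{\tau+1}\ge\frac1{2v}.$$

On this event, $G_\tau\le\ln(2KL^2)=L+o(L)$. Hence $M_\tau/\Lambda\ge m\sqrt{1-h}-o_P(1)$. Since $g_s$ is nondecreasing in $s$ and $h$ is arbitrary,

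$$\mathbb E[e^{M_t/\Lambda}]\ge e^m-o(1).$$

Because $\varepsilon_t\Lambda=L\to\infty$, Lemma 6 bounds $\mathbb E[e^{uM_t/\Lambda}]$ for every fixed $u>0$. All of these exponentials are therefore uniformly integrable.

The upper bound on $M_t$ now gives $\mathbb E[(e^{M_t/\Lambda}-e^m)^+]\to0$. The lower bound on the expectation forces the negative part to vanish as well. So $M_t/(m\Lambda)\to1$ in probability.

**Step 5: the limit laws.** Apply (8) with $\lambda=u/(m\Lambda)$ for fixed $u>0$. Its right side tends to zero, because $g_t(\lambda)$ is bounded, $\lambda/\varepsilon_t=u/(mL)$, and $\lambda^2t=u^2/(m^2KL)$. By Step 4, $e^{\lambda M_t}\to e^u$ in $L^1$. Therefore

$$\mathbb E\Big[\exp\Big(\frac{iuW_t}{m\Lambda}\Big)\Big]\to e^{-u},\qquad \mathbb E\Big[\exp\Big(-\frac{u^2}2\cdot\frac{V_t}{m\Lambda^2}\Big)\Big]\to e^{-u}.$$

With conjugation for negative $u$, the first limit is the standard Cauchy characteristic function. The second is the Laplace transform of $1/\mathcal N^2$. Equation (1) completes the proof. ■

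## Appendix B. Proof of Theorem 2

We use three standard results.

**(a) Ergodicity** [Meyn and Tweedie, 1993, Theorems 2.1 and 6.1, applied to elliptic diffusions]. Let $\mathcal L$ be an elliptic diffusion generator on Euclidean space with smooth coefficients. Suppose that $\mathcal L\Psi\le C-\Psi/2$ for a smooth $\Psi\ge0$ with compact sublevel sets. Then the diffusion does not explode. It has a unique invariant law $\nu$, which has full support and satisfies $\mathbb E_\nu[\Psi]<\infty$. For some $\omega>0$, its transition kernel satisfies $\|P_r(x,\cdot)-\nu\|_{TV}\le C(1+\Psi(x))e^{-\omega r}$.

**(b) Diffusion approximation** [Ethier and Kurtz, 1986, Chapter 7, Theorem 4.1]. Consider a diffusion with continuous coefficients and a well-posed martingale problem. A sequence of processes converges to it in law if the initial laws converge and the following conditions hold on bounded time intervals, up to the exit from any ball.

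- The largest jumps of the processes and of their compensators vanish in $L^2$, and those of their predictable covariations vanish in $L^1$.
- The compensators and covariations differ from the integrated drift and diffusion coefficients by $o_P(1)$, uniformly in time.

**(c) Invariance** [Ethier and Kurtz, 1986, Chapter 4, Theorem 9.17]. For a diffusion as in (a), a probability measure is invariant if it integrates $\mathcal Lf$ to zero for every smooth, compactly supported $f$.

**The limit process.** We work in $\mathbb R^{\mathcal A^*}$ modulo constant vectors. The map $p_b(x)=e^{x_b}/\sum_de^{x_d}$ identifies this space with the open simplex. All sums below are over $\mathcal A^*$. Define

$$\mathcal L\equiv\sum_b\Big(\frac{c^2m(b)}{2p_b}\,\partial_b^2-\frac{x_b}2\,\partial_b\Big).$$

For $G^b\equiv-\ln p_b$, differentiation gives

$$\mathcal LG^b=\frac{c^2}2\sum_dm(d)(1-p_d)+\frac{H(p)-G^b}2.\tag{22}$$

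Thus (a) applies with $\Psi=\sum_bG^b$. It defines $\nu$ and shows that $\gamma$ is finite.

**Convergence.** Let $X_t$ be the class of $(\varepsilon_t\hat R_t(b))_{b\in\mathcal A^*}$. Then

$$X_t-X_{t-1}=\Big(\frac{\varepsilon_t}{\varepsilon_{t-1}}-1\Big)X_{t-1}+\varepsilon_t(R_t^b)_b.$$

The conditional mean of $(R_t^b)_b$ is a constant vector, which is zero in the quotient. Its second-moment matrix is $\mathrm{diag}(m(b)/\tilde\rho_t(b))$.

By (13), the weights of the suboptimal arms tend to zero almost surely. So $\tilde\rho_t(b)-p_b(X_{t-1})\to0$ almost surely. While $X_{t-1}$ stays in a compact set, the increments therefore have mean $-X_{t-1}/(2t)+O(t^{-2})$ and covariance

$$(1+o(1))\,\frac{c^2}t\,\mathrm{diag}\big(m(b)/p_b(X_{t-1})\big),$$

read in the quotient. They are uniformly bounded there, and almost surely they are eventually $O(t^{-1/2})$. By (b), whenever $s\to\infty$ along a sequence on which $X_s$ converges in law, the process $r\mapsto X_{\lfloor se^r\rfloor}$ converges to the diffusion generated by $\mathcal L$.

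Since $p_b(X_t)\ge\rho_{t+1}(b)$, equation (9) and Lemma 6 give

$$\mathbb E[\Psi(X_t)]\le n\,\varepsilon_t\,\mathbb E[\Phi_t]\le C.$$

So $X_t$ is tight. Let $\nu'$ be a weak limit point, and fix $r>0$. Along a further subsequence, $X_{\lfloor te^{-r}\rfloor}$ converges to a law $\nu''$ with $\mathbb E_{\nu''}[\Psi]\le C$. Then $\nu'=\nu''P_r$, and (a) gives $\|\nu'-\nu\|_{TV}\le Ce^{-\omega r}$. As $r$ is arbitrary, $\nu'=\nu$. Hence $\rho_t\Rightarrow\nu$.

**Positivity of $\gamma$.** Write $G=G^a$ and $\ell=\mathcal LG$. By (22), $\gamma=(2/c)\,\mathbb E_\nu[\ell]$ and $\ell\ge-G/2$. The quadratic variation rate of $G$ is

$$\Gamma\equiv c^2\sum_b\frac{m(b)}{p_b}\big(p_b-\mathbb I_{\{b=a\}}\big)^2.$$

It satisfies $\Gamma\le Ce^G$ everywhere. For some $c_1>0$, it satisfies $\Gamma\ge c_1e^G$ when $G\ge1$.

Let $k\in C^1$ vanish for large arguments. Apply Itô's formula to a primitive of $k$, evaluated at $G$, under the stationary law. All terms are bounded, so

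$$\mathbb E_\nu\big[k(G)\,\ell+\tfrac12k'(G)\,\Gamma\big]=0.\tag{23}$$

Choose $z_0\ge1$ such that $c_1e^{z/2}>z$ for $z\ge z_0$, and put

$$f(z)\equiv\big((e^{-z_0/2}-e^{-z/2})^+\big)^2.$$

This function is bounded and $C^1$, and $f'(z)\ge f(z)e^{-z/2}$.

Take continuous, compactly supported functions $0\le\chi_j\uparrow1$, and let $f_j(z)=\int_0^zf'\chi_j$. Apply (23) to $k=f_j-f_j(\infty)$ and let $j\to\infty$. Dominated and monotone convergence give

$$f(\infty)\,\mathbb E_\nu[\ell]=\mathbb E_\nu\big[f(G)\ell+\tfrac12f'(G)\Gamma\big]\ge\tfrac12\,\mathbb E_\nu\big[f(G)(c_1e^{G/2}-G)\big].$$

The right side is positive because $\nu$ has full support. So $\gamma>0$.

**Equal second moments.** Suppose that $m(b)=m$ on $\mathcal A^*$. By Itô's formula, $p$ has covariance rate $c^2m\Sigma$, where $\Sigma\equiv\mathrm{diag}(p)-pp^\top$. The drift of $p_b$ is

$$\frac{c^2m}2(1-np_b)-\frac12\,p_b(\ln p_b+H).$$

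Use the coordinates $(p_b)_{b\ne a}$. In them, $(\nabla\cdot\Sigma)_b=1-np_b$ and $(\Sigma\nabla H)_b=-p_b(\ln p_b+H)$. Thus

$$\mathcal Lf=\frac{c^2m}2\,e^{-\beta H}\,\nabla\cdot\big(e^{\beta H}\,\Sigma\nabla f\big).$$

By (c), $\nu$ has the density stated in (3).

Finally, apply the divergence theorem to the vector field $e^{\beta H}(p_b)_{b\ne a}$. Its divergence is $e^{\beta H}\big(n-1+\beta(H+\ln p_a)\big)$, which is integrable. Its flux is zero through the faces $p_b=0$ with $b\ne a$, and equals $Z_{n-1}$ through the face $p_a=0$. Hence

$$n-1+\beta\,\mathbb E_\nu[H+\ln p_a]=\frac{Z_{n-1}}{Z_n}.$$

By (2), $\gamma$ is $cm$ times the left side. ■
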